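\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\mathrm{Regret}}

\begin{document}
\title{Bandit Market Makers with Optimal Regret\\ at Every Trading Volume}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Della Penna and Reid showed that a cost-function market maker can learn its overround from bandit feedback with regret $O(T^{2/3}\log^{1/3}T)$ against smooth trades. We reduce this to $O(\log T)$ under the same hypotheses, and show that this is optimal. Those hypotheses bound the market maker's total obligations. When that bound is removed, regret is governed by the volume $V$ actually traded. We give a market maker that does not know $V$ and has regret $O(V^{2/3}\log T)$, and we determine the minimax expected regret up to a constant factor for every $1\le V\le T$.
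\end{abstract}

\section{Introduction}

We study how much profit a market maker loses by having to learn its overround, the multiple of fair prices that it charges. In the framework of Della Penna and Reid \cite{DR} each overround is an arm of a bandit, and the reward is the change in worst-case profit. Their main theorem bounds the regret after $T$ periods by $O(T^{2/3}\log^{1/3}T)$.

That bound charges the same for every period, however little is traded in it. We show that the horizon can be replaced by the market maker's own traded volume $V$, measured in units of the largest trade allowed in one period. The optimal regret has order
\[
 \log T+\min\left\{V,\;V^{2/3}\left(\frac{\log^2T\,\log(eT/V)}{\log(e+V/\log^3T)}\right)^{1/3}\right\}.
\]
Theorem~\ref{thm:main} attains this rate against adaptive traders without knowing $V$, and Theorem~\ref{thm:lower} gives the matching lower bound. Some special cases are:
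\begin{center}
\begin{tabular}{l@{\qquad}l}
Volume & Optimal regret\\ \hline
$1\le V\le\log T$ & $\log T$\\
$\log T\le V\le\log^3T$ & $V$\\
$V=T^{\gamma}$, for fixed $0<\gamma<1$ & $(V\log T)^{2/3}$\\
$V=T$ & $T^{2/3}\log^{1/3}T$
\end{tabular}
\end{center}
The bound of \cite{DR} is the last row. Their model lies in the first row, because traders only buy and the set of positions is bounded. The other rows cover markets in which trade keeps growing.

\subsection{Examples}

Two situations show why volume is a useful measure and why small volume does not make the problem trivial.

First, suppose that a market maker revises its quotes more often while the amount it trades stays the same. A bound in $T$ grows polynomially with the frequency of revision. Ours grows at most logarithmically.

Second, suppose that a market maker with fair base prices uses only a grid of $N$ overrounds. Let traders buy complete sets of contracts, in a quantity proportional to the distance from the posted overround to the grid. These trades are smooth, and the market maker never sells anything. Yet some overround would have earned $\Omega(1/N)$ in each period, so the regret is $\Omega(T/N)$ at zero volume. The algorithm used in \cite{DR} has $N$ of order $(T/\log T)^{1/3}$, so a different algorithm is needed.

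\section{Related Literature}

Cost-function market makers originate in the work of Hanson \cite{Hanson}; see \cite{ACV} for the general theory. Their liquidity has been tied to volume \cite{AFLV} and learned online against a signal combining slippage and inventory risk \cite{NNFW}. Regret in profit has been studied for bid--ask quoting, with optimal rate $T^{2/3}$ for smooth valuations \cite{MMWR} and $\tilde O(\sqrt T)$ for stochastic valuations when the order book is visible \cite{VSM}. Those models differ from that of \cite{DR} in both rewards and feedback.

The theorem of \cite{DR} applies Kleinberg's continuum-armed bandit algorithm \cite{Kleinberg}. Running the algorithm of Audibert and Bubeck \cite{AB} on a grid gives $O(T^{2/3})$ for the weaker notion of pseudo-regret. Adversarial zooming \cite{PS} gives instance-dependent bounds against oblivious adversaries, the smallest being $\tilde O(\sqrt T)$. For $N$ arms there are bounds that scale with the size of the rewards or losses \cite{ACFS,WL,LLWZ}. These grow polynomially in $N$, so adding a discretisation error $T/N$ leaves a polynomial in $T$. We know of no earlier bound for adversarial Lipschitz bandits that scales with the rewards observed and is only logarithmic in the horizon.

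Our algorithm uses several known devices: confidence bonuses \cite{ACFS}, implicit exploration \cite{KNVM,Neu}, power and logarithmic regularisers \cite{AB,WL}, and estimates at several scales \cite{CGGG}. Compensating for the largest inverse probability seen so far goes back to \cite{ALNS,LLWZ}, and we use the additive form in \cite{FGMZ,ZL}. We add two ideas. Each observation is spread over an interval whose width is proportional to the observed reward. The learning rate varies across the arms according to how densely they are being sampled.

Bacchiocchi, Cesari and Colomboni \cite{BCC} prove that adaptive adversaries can force regret $\sqrt{NT\log N}$ with $N$ arms. At $V=T$ our lower bound is the continuum counterpart of theirs, and we claim no novelty for that endpoint. Epochs of growing length, in which a bad arm may turn good, appear in the lower bound of Auer and Chiang \cite{AC}.

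\section{Framework}

We recall the model of \cite{DR}, allowing the set of positions to be unbounded. There are $n$ outcomes and $T\ge2$ periods. The market maker's position is a vector $q\in Q\subseteq\RR^n_+$, where $q_i$ is what it owes if outcome $i$ occurs. Logarithms are natural unless marked otherwise, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants.

\subsection{Cost functions}

The base cost function $C_0$ is convex and differentiable, with prices $\nabla C_0(q)\in[0,P]^n$ on $Q$. By the gradient inequality,
\begin{equation}\label{eq:C}
 |C_0(q)-C_0(q')|\le P\|q-q'\|_1\qquad(q,q'\in Q).
\end{equation}
The market maker may use $aC_0$ for any overround $a\in[1,A]$, where $A>1$. Its worst-case value is then $aC_0(q)-\max_iq_i$. The reward for a trade $s$ is the change in this value:
\[
 r_q(a;s)=a\,[C_0(q+s)-C_0(q)]-[\max_i(q_i+s_i)-\max_iq_i].
\]

\subsubsection{Assumptions and properties}

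In period $t$ an adversary, knowing the past, chooses a demand $s^t:[1,A]\to\RR^n_+$ with $q^t+s^t(a)\in Q$ for every $a$. The market maker draws $a^t$ without seeing this choice. It observes $s^t(a^t)$ and moves to $q^{t+1}=q^t+s^t(a^t)$. For known positive constants $M$ and $K$ we assume:
\begin{itemize}
\item[T1] \textbf{Bounded trades}: $\|s^t(a)\|_1\le M$.
\item[T2] \textbf{Smooth trades}: $\|s^t(a)-s^t(a')\|_1\le K|a-a'|$.
\end{itemize}
The regret and the volume are
\begin{align*}
 \Reg_T&=\max_{a\in[1,A]}\sum_{t=1}^Tr_{q^t}(a;s^t(a))-\sum_{t=1}^Tr_{q^t}(a^t;s^t(a^t)),\\
 V_T&=\max\Big\{1,\ \frac1M\sum_{t=1}^T\|s^t(a^t)\|_1\Big\}\in[1,T].
\end{align*}
As in \cite{DR}, the comparator is scored on the reward functions that the market maker actually faced. Its hypothetical trades can total order $T$ even when $V_T=1$. We bound $\EE[\Reg_T]$, with the maximum inside the expectation. This also bounds the pseudo-regret, where the maximum is outside.

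\subsubsection{Bounded positions}

In \cite{DR} the set $Q$ is compact and trades are \emph{$d_\infty$-smooth}, meaning that for some constant $S$,
\[
 \|s^t(a)-s^t(a')\|_2\le S\,|a-a'|\sup_Q|C_0|.
\]
Then T2 holds with $K=\sqrt n\,S\sup_Q|C_0|$, and T1 holds with $M=\max_Q\|q\|_1$. Since trades are nonnegative, $\sum_t\|s^t(a^t)\|_1=\|q^{T+1}-q^1\|_1\le M$. So the hypotheses of \cite{DR} imply ours, with $V_T=1$.

\section{Bandit Market Making}

We reduce market making to a Lipschitz bandit problem and give two algorithms for it. The first suits small volume and the second large volume. The main theorem combines them.

\subsection{Bandit Problems}

In round $t$ of the \emph{Lipschitz game}, an adaptive adversary chooses a $1$-Lipschitz function $f_t:[0,1]\to[-1,1]$. The player draws $y_t\in[0,1]$ and sees only $f_t(y_t)$. Its regret and its \emph{turnover} are
\[
 R=\max_x\sum_{t=1}^Tf_t(x)-\sum_{t=1}^Tf_t(y_t),\qquad U=\sum_{t=1}^T|f_t(y_t)|.
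\]
We write $\EE_t$ for expectation given the past and $f_t$. For $1\le V\le T$ put $\Lambda=\log(eT)$ and
\begin{gather*}
 m(V)=\log\frac{eT}V,\qquad \lambda(V)=\log\Big(e+\frac V{\Lambda^3}\Big),\qquad H(V)=\frac{\Lambda^2m(V)}{\lambda(V)},\\
 \Rcal(V)=\Lambda+\min\{V,\ V^{2/3}H(V)^{1/3}\}.
\end{gather*}

\begin{lemma}\label{lem:rate}
We have $\Lambda\le H\le\Lambda^3$, $H\asymp\Lambda m(1+m/\lambda)$ and $\log(e+V/H)\asymp\lambda$. Moreover $\Rcal(V)\asymp\Lambda$ for $V\le\Lambda$, and
\[
 (V'/V)^{1/3}\,\Rcal(V)\lesssim\Rcal(V')\le(V'/V)\,\Rcal(V)\qquad(\Lambda\le V\le V'\le T).
\]
In particular, $\Rcal$ is increasing up to a constant factor.
\end{lemma}

\begin{proof}
Both $m$ and $\lambda$ lie in $[1,\Lambda]$, and $m+\lambda\ge\Lambda-3\log\Lambda$. So $m+\lambda\asymp\Lambda$, and the first two claims follow.

Since $H\le\Lambda^3$, we have $\log(e+V/H)\ge\lambda$. If $V\le\sqrt T$, then $m\ge\Lambda/2$ and $\log(e+V/H)\le\lambda+\log(2\lambda)$. Otherwise $\lambda\gtrsim\Lambda\ge\log(e+V/H)$. This proves the third claim.

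The minimum in $\Rcal(V)$ is at most $\Lambda$ when $V\le\Lambda$, and at least $\Lambda$ otherwise. The rest follows from $H(V)/(1+\log(V'/V))^2\le H(V')\le H(V)$. \qed
\end{proof}

\subsection{Market Making as a Bandit Problem}

Besides smoothness, we use the fact that a small trade has a small reward. Put
\[
 L=(AP+1)M+(A-1)\big(PM+(AP+1)K\big).
\]

\begin{lemma}\label{lem:reduce}
Let $a(x)=1+(A-1)x$ and $f_t(x)=r_{q^t}(a(x);s^t(a(x)))/L$. These functions form a Lipschitz game with $\Reg_T=LR$ and $U\le V_T$.
\end{lemma}

\begin{proof}
By \eqref{eq:C}, $|r_q(a;s)|\le(AP+1)\|s\|_1$. Hence $|f_t(x)|\le\|s^t(a(x))\|_1/M\le1$. Also
\[
 |r_q(a;s)-r_q(a';s')|\le P\|s\|_1|a-a'|+(AP+1)\|s-s'\|_1,
\]
so T1 and T2 make $f_t$ $1$-Lipschitz. \qed
\end{proof}

Our first algorithm seeks out rewards of large absolute value. Each point $x$ of the grid $\{0,1/T,\dots,1\}$ has a score $n(x)$, initially zero. In each round the player tosses a fair coin. On heads it draws $y_t$ from the distribution $p_t(x)\propto2^{n(x)}$ on the grid. On tails it draws $y_t$ uniformly from $[0,1]$, and adds one to the score of every grid point within $|f_t(y_t)|/2$ of $y_t$.

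\begin{proposition}\label{prop:small}
This algorithm has $\EE R\le25\,\EE U+24\log(T+1)+1$.
\end{proposition}

\begin{proof}
The Lipschitz property gives
\[
 |x-y|\le|f_t(x)|/3\ \Longrightarrow\ |x-y|\le|f_t(y)|/2\ \Longrightarrow\ |x-y|\le|f_t(x)|.
\]
So $x$ scores in round $t$ with conditional probability between $|f_t(x)|/6$ and $|f_t(x)|$.

In round $t$, the quantity $\log\sum_x2^{n(x)}$ grows by at most $\sum_xp_t(x)\ind{x\text{ scores}}$. The conditional mean of this is at most $\sum_xp_t(x)|f_t(x)|\le2\EE_t|f_t(y_t)|$. The final scores therefore satisfy
\[
 \EE\max_xn(x)\log2\le\log(T+1)+2\EE U.
\]
Also $\EE_t2^{-\ind{x\text{ scores}}}\le e^{-|f_t(x)|/12}$. Hence $2^{-n(x)}\exp(\sum_t|f_t(x)|/12)$ has mean at most one. Summing over $x$ and using Jensen's inequality gives
\[
 \EE\max_x\Big[\frac1{12}\sum_t|f_t(x)|-n(x)\log2\Big]\le\log(T+1).
\]
Add the last two displays and use $R\le1+\max_x\sum_t|f_t(x)|+U$, with the maximum over the grid. \qed
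\end{proof}

\subsection{Reward Estimates}

Regret sublinear in $U$ requires estimates with small relative error. Fix an accuracy $c=2^{-d}$ and a smallest reward scale $h=2^{-\kappa}$, with integers $d\ge5$ and $\kappa\ge0$.

For $0\le k\le\kappa$, partition $[0,1]$ into \emph{level-$k$ cells} of length $c2^{-k}$. For such a cell $I$, write $|I|$ for its length and put $u_I=2^{-k}$. The player uses the grid of the $N=1/(ch)$ midpoints of the level-$\kappa$ cells. A cell is an \emph{anchor} if its level is a multiple of $d-1$, so there are
\[
 \ell=1+\lfloor\kappa/(d-1)\rfloor
\]
levels of anchors. The anchor of $I$ is the smallest anchor $J\supseteq I$. It satisfies $|J|\le2^{d-2}|I|=u_I/4$. Let $\Ical(x,J)$ be the set of cells that contain $x$ and have anchor $J$.

We split rewards by magnitude. Let $\tau_k$ be the odd function on $[-1,1]$ that is linear between the nodes $0,2^{-\kappa},\dots,2^{-1},1$, equals $2^{-k}$ at $2^{-k}$, and vanishes at the other nodes. Then $\sum_k\tau_k(z)=z$, with at most two nonzero terms. Each $\tau_k$ is $2$-Lipschitz with $|\tau_k|\le2^{-k}$. For $k<\kappa$ it vanishes when $|z|\le2^{-k-1}$.

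Consider a round with reward $f$, in which $y$ is drawn from a distribution $p$ with full support on the grid. For a level-$k$ cell $I$ with anchor $J$, define
\begin{gather*}
 g_I(x)=\tau_k(f(x))\ind{x\in I},\qquad w_J=w_J(p)=h+\frac{p(J)}{|J|},\qquad\beta_J=c^2w_J,\\
 \gamma_I=\beta_Ju_I=c|I|w_J,\qquad\theta_I=\frac{\gamma_I}{p(I)+\gamma_I},\\
 \xi_I=\begin{cases}1&\text{if $k=\kappa$ or $p(J)<h|J|$},\\ \ind{y\in J,\ |f(y)|\ge u_I/4}/p(J)&\text{otherwise.}\end{cases}
\end{gather*}
Here $\beta_J$ acts as a local learning rate, and $\xi_I$ tests whether rewards of size $u_I$ may be present in $J$. The estimate and the bonus of $I$ are
\[
 X_I=\frac{g_I(y)}{p(I)+\gamma_I},\qquad Y_I=4u_I(c+\theta_I)\xi_I.
\]
Both can be computed from $y$ and $f(y)$. For a grid point $x$ in an anchor $J$, put
\[
 F_J(x)=\sum_{I\in\Ical(x,J)}g_I(x),\qquad Z_J(x)=\sum_{I\in\Ical(x,J)}(X_I+Y_I).
\]
Sums over $J$ always range over anchors. Thus $f(x)=\sum_{J\ni x}F_J(x)$. The next lemma shows that $Z_J$ is an optimistic estimate of $F_J$, and that the optimism costs only $O(c)$ per unit of turnover.

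\begin{lemma}\label{lem:est}
For every anchor $J$ and grid point $x\in J$:
\begin{itemize}
\item[(a)] $\beta_J|Z_J(x)|\le3$;
\item[(b)] $\EE_t\exp\big(\beta[F_J(x)-Z_J(x)]\big)\le1$ for $0\le\beta\le\beta_J/6$.
\end{itemize}
Furthermore,
\begin{equation}\label{eq:cost}
 \EE_t\sum_J\sum_{x\in J}p_x\Big(Z_J(x)+\frac{\beta_J}6Z_J(x)^2\Big)\le\EE_tf(y)+224c\,\big(h+\EE_t|f(y)|\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $\beta_J|X_I|\le1$, and at most two of the $X_I$ are nonzero. In both cases of the definition of $\xi_I$ we have $w_J\xi_I\le2/|J|$. Hence $\beta_JY_I\le16c|I|/|J|$, and $\beta_J\sum_{\Ical(x,J)}Y_I\le32c\le1$. This proves (a), and also
\begin{equation}\label{eq:square}
 \beta_JZ_J(x)^2\le\sum_{I\in\Ical(x,J)}(4\beta_JX_I^2+2Y_I).
\end{equation}

We claim that for every cell $I$ with anchor $J$, and every $x\in I$,
\begin{equation}\label{eq:cell}
 g_I(x)\le\EE_tX_I+\frac{\EE_tY_I}2,\qquad\beta_J\EE_tX_I^2\le\frac{\EE_tY_I}4,\qquad\theta_I|g_I(x)|\le\frac{\EE_tY_I}4.
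\end{equation}
This is trivial if $g_I\equiv0$. Otherwise either $k=\kappa$, or $|f|>u_I/2$ somewhere in $I$. In the latter case $|f|\ge u_I/4$ throughout $J$, because $|J|\le u_I/4$. So $\EE_t\xi_I=1$ and $\EE_tY_I=4u_I(c+\theta_I)$.

Now $\EE_tX_I$ is $1-\theta_I$ times the $p$-average of $g_I$ over $I$. That average is within $2|I|=2cu_I$ of $g_I(x)$. Hence $\EE_tX_I\ge g_I(x)-u_I(2c+\theta_I)$. Also
\[
 \beta_J\EE_tX_I^2\le\frac{\beta_Ju_I^2\,p(I)}{(p(I)+\gamma_I)^2}\le u_I\theta_I.
\]
With $|g_I|\le u_I$, this proves \eqref{eq:cell}.

By \eqref{eq:square} and \eqref{eq:cell}, $\beta_J\EE_tZ_J(x)^2\le3\sum_{\Ical(x,J)}\EE_tY_I$. For $\beta\le\beta_J/6$ it follows that $\EE_tZ_J(x)-\beta\EE_tZ_J(x)^2\ge F_J(x)$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, we obtain (b).

For \eqref{eq:cost}, put $Y=\sum_Ip(I)Y_I$, summing over all cells. We have $\sum_Ip(I)X_I=f(y)-\sum_I\theta_Ig_I(y)$, which has mean at most $\EE_tf(y)+\EE_tY/4$ by \eqref{eq:cell}. The squared terms contribute at most $\EE_tY/2$. So the left side of \eqref{eq:cost} is at most $\EE_tf(y)+\frac74\EE_tY$.

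The level-$k$ cells with anchor $J$ share one value of $\xi_I$, say $\xi_{k,J}$. Over these cells, $\sum p(I)(c+\theta_I)\le cp(J)+\sum\gamma_I\le2c|J|w_J$. Therefore
\[
 Y\le8c\sum_{(k,J)}2^{-k}|J|w_J\,\xi_{k,J},
\]
where for each $k$ the relevant anchors partition $[0,1]$. The terms with $k=\kappa$ sum to $h(1+h)\le2h$. Those with $p(J)<h|J|$ sum to at most $4h$. Every other term is at most $2^{1-k}\ind{y\in J,\ 2^{-k}\le4|f(y)|}$, and these sum to at most $16|f(y)|$. Thus $Y\le128c(h+|f(y)|)$, which gives \eqref{eq:cost}. \qed
\end{proof}

\subsection{The continuous case}

Our second algorithm follows the regularised leader on these estimates. Put $\nu=\log(N/h)\ge3$, $\alpha=1-1/\nu$ and $\mu=96\nu/c^2$. Define the convex functions
\[
 \psi_J(p)=-\mu|J|\log\Big(h+\frac1{|J|}\sum_{x\in J}p_x^\alpha\Big),\qquad\phi_J(p)=-\mu|J|\log w_J(p),
\]
and $\Psi=\sum_J(\psi_J+\phi_J)$. Start with $\rho_{J,0}=1$. In round $t$:
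\begin{enumerate}
\item Choose $p_t$ to maximise $\Phi_t(p)=\sum_{s<t}\inner{G_s}p-\Psi(p)$ over distributions on the grid, and draw $y_t$ from $p_t$.
\item Set $\rho_{J,t}=\max\{\rho_{J,t-1},1/w_J(p_t)\}$ and $b_{J,t}=\frac\mu8(\rho_{J,t}-\rho_{J,t-1})$.
\item Form the estimates $Z_{J,t}$ and set $G_t(x)=\sum_{J\ni x}(Z_{J,t}(x)+b_{J,t})$.
\end{enumerate}
Each $p_t$ has full support, because $z^\alpha$ has infinite slope at zero. We write $D_\psi(p',p)=\psi(p')-\psi(p)-\inner{\nabla\psi(p)}{p'-p}$.

\begin{lemma}\label{lem:stable}
In round $t$, write $p=p_t$. For every anchor $J$ and distribution $p'$,
\begin{align}
 \sum_{x\in J}p'_xZ_J(x)-D_{\psi_J}(p',p)&\le\sum_{x\in J}p_x\Big(Z_J(x)+\frac{\beta_J}6Z_J(x)^2\Big),\label{eq:s1}\\
 b_{J,t}\,p'(J)-D_{\phi_J}(p',p)&\le\frac{\mu|J|}4\log\frac{\rho_{J,t}}{\rho_{J,t-1}}.\label{eq:s2}
\end{align}
\end{lemma}

\begin{proof}
Considering $z\ge e^{-\nu}$ and $z<e^{-\nu}$ separately gives $z\le z^\alpha\le ez+e^{1-\nu}$ on $[0,1]$. Since $J$ has $N|J|$ grid points and $Ne^{-\nu}=h$,
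\begin{equation}\label{eq:power}
 h+\frac1{|J|}\sum_{x\in J}p_x^\alpha\le4w_J(p).
\end{equation}
Let $r_x=p'_x/p_x$ and $\omega(r)=1+\alpha(r-1)-r^\alpha\ge0$. Convexity of $-\log$, followed by \eqref{eq:power}, gives
\[
 D_{\psi_J}(p',p)\ge\frac{\mu\sum_{x\in J}p_x^\alpha\,\omega(r_x)}{h+|J|^{-1}\sum_{x\in J}p_x^\alpha}\ge\frac{24\nu}{\beta_J}\sum_{x\in J}p_x\,\omega(r_x).
\]
We have $\omega(1)=\omega'(1)=0$, and $24\nu\omega''(r)=24\alpha r^{\alpha-2}\ge3$ on $(0,2]$. So for $|z|\le3$, the concave function $r\mapsto z(r-1)-24\nu\omega(r)$ is at most $z^2/6$ on $[0,2]$ and is nonincreasing beyond $2$. Taking $z=\beta_JZ_J(x)$ proves \eqref{eq:s1}.

For \eqref{eq:s2} we may assume $b_{J,t}>0$, so that $w_J(p)=1/\rho_{J,t}$. Put $r=w_J(p')/w_J(p)$ and $z=\frac18(1-\rho_{J,t-1}/\rho_{J,t})$. Since $p'(J)\le|J|w_J(p')$, the left side is at most
\[
 \mu|J|\,[zr-(r-1-\log r)]\le-\mu|J|\log(1-z)\le2\mu|J|z.
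\]
Finally, $8z\le\log(\rho_{J,t}/\rho_{J,t-1})$. \qed
\end{proof}

\begin{proposition}\label{prop:large}
This algorithm has
\[
 \EE R\le240\Big(c\,(\EE U+hT)+\frac{\nu\ell\log(4/h)}{c^2}\Big).
\]
\end{proposition}

\begin{proof}
We first compare true and estimated rewards at all grid points at once. For $x\in J$ and $0\le i\le\kappa$, let
\[
 \Mcal_{x,J,i}=\exp\Big(\frac{c^22^{-i}}6\sum_t\ind{w_J(p_t)\ge2^{-i}}\,[F_{J,t}(x)-Z_{J,t}(x)]\Big).
\]
Lemma~\ref{lem:est}(b) gives $\EE\Mcal_{x,J,i}\le1$. Since $1\le\rho_{J,T}\le1/h$, some $i\le\kappa$ satisfies $\rho_{J,T}\le2^i\le2\rho_{J,T}$. For this $i$ all the indicators equal one. Using $\log\Mcal\le\nu+e^{-\nu}\Mcal$, we get
\[
 \sum_t[F_{J,t}(x)-Z_{J,t}(x)]\le\frac{12\nu}{c^2}\rho_{J,T}+\frac{6e^{-\nu}}{c^2}\sum_{i=0}^\kappa2^i\Mcal_{x,J,i}.
\]
The first term equals $12\nu/c^2+\sum_tb_{J,t}$. The second, summed over all $N\ell$ pairs $(x,J)$, has mean at most $12\ell/c^2$. Summing over $J\ni x$ yields
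\begin{equation}\label{eq:dev}
 \EE\max_x\sum_t[f_t(x)-G_t(x)]\le12(\nu+1)\ell/c^2.
\end{equation}

Next, the optimality of $p_t$ gives
\[
 \Phi_{t+1}(p_{t+1})\le\Phi_t(p_t)+\inner{G_t}{p_{t+1}}-D_\Psi(p_{t+1},p_t).
\]
Summing over $t$ and comparing $p_{T+1}$ with the point mass $\delta_x$, we obtain
\[
 \sum_tG_t(x)\le\Psi(\delta_x)-\Psi(p_1)+\sum_t\big[\inner{G_t}{p_{t+1}}-D_\Psi(p_{t+1},p_t)\big].
\]
On each level of anchors, $\sum|J|=1$ and $\sum|J|w_J\le2$. So \eqref{eq:power} and Jensen's inequality give
\[
 \Psi(\delta_x)-\Psi(p_1)\le2\mu\sum_J|J|\log\frac{2w_J(p_1)}h\le2\mu\ell\log\frac4h.
\]
Apply Lemma~\ref{lem:stable} with $p'=p_{t+1}$. The terms from \eqref{eq:s2} telescope to at most $\frac14\mu\ell\log(1/h)$, and those from \eqref{eq:s1} are bounded by \eqref{eq:cost}. Hence
\[
 \EE\max_x\sum_tG_t(x)\le\EE\sum_tf_t(y_t)+224c\,(hT+\EE U)+\frac94\mu\ell\log\frac4h.
\]
Add \eqref{eq:dev} and the discretisation error, which is at most $chT$. \qed
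\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume T1 and T2, with $Q$ bounded or not. There is a market maker, given only $T$, $A$ and $L$, such that against every adaptive adversary
\[
 \EE[\Reg_T]\lesssim L\,\EE[\Rcal(V_T)].
\]
In particular, $\EE[\Reg_T]\lesssim L\min\{(\EE V_T)^{2/3}\log T,\ T^{2/3}\log^{1/3}T\}$.
\end{theorem}

\begin{proof}
We work in the Lipschitz game of Lemma~\ref{lem:reduce}. Suppose first that $U\le2W$ is guaranteed, for a known $W\in[\Lambda,T]$. Evaluate $H$, $m$ and $\lambda$ at $W$. If $W\le2^{15}H$, then Proposition~\ref{prop:small} gives $\EE R\lesssim W+\Lambda\lesssim\Rcal(W)$.

Otherwise, obtain $c$ and $h$ by rounding $(H/W)^{1/3}$ and $W/T$ down to powers of two. Then $d\ge5$, $\nu\lesssim\Lambda$ and $\log(4/h)\asymp m$. By Lemma~\ref{lem:rate}, $d\asymp\lambda$ and
\[
 \nu\ell\log(4/h)\lesssim\Lambda m(1+m/\lambda)\lesssim H.
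\]
Proposition~\ref{prop:large} gives $\EE R\lesssim cW+H/c^2\lesssim\Rcal(W)$.

In general, play in phases $i=0,1,\dots$ with $W_i=\min\{2^i\Lambda,T\}$. Phase $i$ runs a fresh copy of the algorithm for $W_i$. It ends once its own turnover exceeds $W_i$, so that turnover is at most $2W_i$. Padded with zero rewards to length $T$, the phase is a Lipschitz game. Its expected regret, given the history at its start, is therefore $O(\Rcal(W_i))$.

Regret is subadditive over phases. If $i^*$ is the last phase begun, then $\EE R\lesssim\EE\sum_{i\le i^*}\Rcal(W_i)$. Either $i^*=0$ or $V_T\ge W_{i^*-1}\ge W_{i^*}/2$. In both cases Lemma~\ref{lem:rate} bounds the sum by $O(\Rcal(V_T))$.

The last claim follows from $\Rcal(V)\le2V^{2/3}\Lambda$, Jensen's inequality, and $\Rcal(V)\lesssim\Rcal(T)\asymp T^{2/3}\Lambda^{1/3}$. \qed
\end{proof}

\begin{corollary}\label{cor:log}
Under the hypotheses of \cite{DR}, namely compact $Q$ and $d_\infty$-smooth trades, a single market maker has $\EE[\Reg_T]\lesssim L\log T$ for all $T\ge2$.
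\end{corollary}

\begin{proof}
Here $U\le V_T=1$. Run the algorithm of Proposition~\ref{prop:small} on consecutive blocks of lengths $2^{2^i}$, padding the last block with zero rewards. The turnovers sum to at most one. The blocks begun by time $T$ have length at most $T^2$, so the logarithms of their lengths sum to $O(\log T)$. \qed
\end{proof}

\section{Lower Bounds}

We construct an adversary for each of the two terms of $\Rcal$, and then realise both with trades. Say that an adversary in the Lipschitz game has \emph{capacity $V$} if, in every round of every play,
\[
 f_t(0)=f_t(1)=0\qquad\text{and}\qquad\sum_{s<t}|f_s(y_s)|+\max_x|f_t(x)|\le V.
\]
Throughout, $T$ exceeds a large absolute constant and $o(1)$ is uniform in $V$. The player's \emph{view} consists of its random seed, its actions and its rewards. The notation for cells and scales is local to this section.

\subsection{Demand that vanishes when found}

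\begin{lemma}\label{lem:low1}
For every player, some adversary of capacity $1$ forces $\EE R\gtrsim\log T$.
\end{lemma}

\begin{proof}
Divide $[0,1]$ into $N=\lfloor\sqrt T\rfloor$ equal cells, and mark each independently with probability $1/2$. Rewards are zero after round $T_*=\lfloor N\log_2N/16\rfloor$. Until then, every cell tosses its own fair coin in each round. A cell is \emph{found} once the player receives a positive reward in it. On a marked, unfound cell showing heads, $f_t$ is the distance to the cell's boundary. Elsewhere $f_t=0$. Each cell pays the player at most $1/(2N)$, so $U\le1/2$ and the adversary has capacity $1$.

With probability $1-o(1)$ at least $N/4$ cells are unmarked, and so never found. Then at least $N/8$ unfound cells have been played at most $\frac12\log_2N$ times. Given the final view, the marks are independent. An unfound cell whose interior was played $j$ times is marked with probability $1/(1+2^j)$. For these $N/8$ cells this is at least $1/(2\sqrt N)$.

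So with probability $1-o(1)$ some marked cell is never found. By Hoeffding's inequality, with probability $1-o(1)$ every cell shows at least $T_*/4$ heads. The midpoint of that marked cell then earns at least $T_*/(8N)\gtrsim\log T$. Since $R\ge-1/2$ always, the claim follows. \qed
\end{proof}

\subsection{A hidden recovery}

The second adversary makes trading slightly unprofitable over many epochs and scales. A player that keeps sampling loses money. If the player neglects an epoch, some arms recover during it without any change in the law of the player's view.

\begin{lemma}\label{lem:low2}
For every $1\le V\le T$ and every player, some adversary of capacity $V$ forces $\EE R\gtrsim\min\{V,V^{2/3}H(V)^{1/3}\}$.
\end{lemma}

\begin{proof}
\emph{Schedule.} Let $\epsilon_0\le1/32$ be a small absolute constant, chosen below. Round $\epsilon_0\min\{1,(H/V)^{1/3}\}$ down to a power of two $\epsilon=2^{-d}$. It suffices to show $\EE R\gtrsim\epsilon V$. Put
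\[
 m_0=1+\Big\lfloor\log_8\frac TV\Big\rfloor,\qquad\ell=1+\Big\lfloor\frac{m_0}{d+1}\Big\rfloor,\qquad h_j=2^{-m_0}(\epsilon/2)^{\ell-j}.
\]
For $1\le j\le\ell$ we have $4^{-m_0}\le h_j\le(V/T)^{1/3}$. Play runs through stages $j=1,\dots,\ell$, finest scale first. Stage $j$ has $m_0$ epochs, of lengths $2^k\lceil V/(32h_j)\rceil$ for $k=0,\dots,m_0-1$. Since $V/(32h_j)\ge V^{2/3}T^{1/3}/32\ge1$, the total length is at most $2^{m_0}\sum_jV/(16h_j)\le8^{m_0-1}V\le T$.

\emph{Rewards.} For $|\vartheta|\le1/2$, let $\Gamma_\vartheta$ be the quantile function of the density $(1+\vartheta v)/2$ on $[-1,1]$. This density has mean $\vartheta/3$. Implicit differentiation gives
\[
 \partial_\vartheta\Gamma_\vartheta=\frac{1-\Gamma_\vartheta^2}{2(1+\vartheta\Gamma_\vartheta)}\in[0,1].
\]
Let $\zeta_t$ be independent and uniform on $[0,1]$. In stage $j$ the rewards have the form
\[
 f_t(x)=\tfrac15\chi_j(x)\,\Gamma_{\vartheta_t(x)}(\zeta_t),\qquad\chi_j(x)=\min\{\mathrm{dist}(x,h_j\mathbb Z),\,h_j/4\}.
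\]
The \emph{exposure} is the running sum of the $\chi_j(y_t)$. As soon as it exceeds $V/2$, the adversary halts: later rewards are zero and the exposure is frozen. This ensures capacity $V$ and exposure at most $V$.

The \emph{null} adversary takes $\vartheta_t\equiv-\epsilon$. Against it, some epoch has expected exposure at most $V/(\ell m_0)$. Fix such an epoch, with stage $j$ and length $T_*$. The actual adversary follows the null one before this epoch and halts after it.

For the chosen epoch, cut the set $\{\chi_j=h_j/4\}$ into $N=1/(2\epsilon h_j)$ cells of width $\epsilon h_j$. Note that $N\ge(T/H)^{1/3}\ge T^{1/4}$. Let $\omega_i$ be the tent on cell $i$ with peak one at its midpoint. Draw independent marks $\sigma_i\in\{0,1\}$ with mean $1/32$. Let $\pi_i$ be the probability that $\sigma_i=1$ given the player's current view, and set
\[
 \vartheta_t(x)=-\epsilon+8\epsilon\sum_i\omega_i(x)(\sigma_i-\pi_i).
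\]
Then $|\vartheta_t|\le9\epsilon<1/2$. The function $\vartheta_t$ is $(16/h_j)$-Lipschitz, so $f_t$ is $1$-Lipschitz.

\emph{The player's view.} The density is affine in $\vartheta$, and $\sigma_i-\pi_i$ has conditional mean zero. So, given the view, the variable $v=\Gamma_{\vartheta_t(y_t)}(\zeta_t)$ has the null density $(1-\epsilon v)/2$. The view therefore has exactly its null law up to the end of the chosen epoch. In particular, if $E$ is the final exposure, the player's expected total reward is $-\epsilon\,\EE E/15$.

Each observation involves at most one mark, so the marks remain independent given the view. By Bayes' rule, a play in cell $i$ multiplies $\pi_i$ by $1+D$, where
\[
 D=\frac{8\epsilon\,\omega_i(y_t)(1-\pi_i)\,v}{1-\epsilon v}.
\]
Here $D$ has conditional mean zero and $|D|\le9\epsilon$. As $\log(1+D)\ge D-D^2$, the play lowers $\log\pi_i$ by at most $81\epsilon^2$ in expectation. It also adds $h_j/4$ to the exposure. So at the end of the epoch,
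\[
 \frac1N\sum_i\EE\log\frac1{\pi_i}\le\log32+\frac{81\epsilon^2}N\cdot\frac{4V}{h_j\ell m_0}\le\log32+\frac{648\,\epsilon_0^3H}{\ell m_0}.
\]
Lemma~\ref{lem:rate} gives $d+1\lesssim\lambda\log(1/\epsilon_0)$. Since $m_0\asymp m$, it also gives $H\lesssim\Lambda\ell m_0\log(1/\epsilon_0)$. We fix $\epsilon_0$ so small that the display is at most $\frac1{32}\log N$ for large $T$.

\emph{Some arm recovers.} Call cell $i$ \emph{good} if $\pi_i$ never exceeds $1/2$ and its final value is at least $N^{-1/2}$. By the maximal inequality for the martingale $\pi_i$, each cell fails the first condition with probability at most $1/16$. By Markov's inequality, the expected fraction failing the second is at most $1/16$. So with probability at least $3/4$, half or more of the cells are good. Given such a view, some good cell is marked except with probability $e^{-\sqrt N/2}$.

Let $\Sigma$ be the sum of $\Gamma_{-\epsilon}(\zeta_t)$ over the earlier epochs of stage $j$ and of $\Gamma_{3\epsilon}(\zeta_t)$ over the chosen epoch. The earlier epochs total fewer than $T_*$ rounds. So $\Sigma$ has mean at least $2\epsilon T_*/3$ and variance at most $2T_*$. Since $\epsilon\ge\epsilon_0V^{-1/3}/2$, we have $\epsilon^2T_*\ge\epsilon_0^2T^{1/3}/128$. Chebyshev's inequality gives $\Sigma\ge\epsilon T_*/3$ with probability $1-o(1)$.

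Thus, with probability at least $1/2$, some good cell is marked and $\Sigma\ge\epsilon T_*/3$. On this event, suppose that $E\le V/2$, so that the adversary did not halt early. The midpoint $x$ of that cell is a multiple of $\epsilon h_j/2$, so it earns zero in all earlier stages. In the chosen epoch $\vartheta_t(x)\ge3\epsilon$. By monotonicity of $\Gamma_\vartheta$ in $\vartheta$, its total reward is at least $h_j\Sigma/20\ge\epsilon V/1920$.

Finally,
\[
 \EE R=\EE\Big[\max_x\sum_tf_t(x)+\frac{\epsilon E}{15}\Big].
\]
Both terms are nonnegative, because $f_t(0)=0$. On the event above their sum is at least $\epsilon V/1920$, whether or not $E\le V/2$. Hence $\EE R\ge\epsilon V/3840$. \qed
\end{proof}

\subsection{Overround LMSR markets}

We realise these adversaries with the logarithmic market scoring rule (LMSR).

\begin{theorem}\label{thm:lower}
Fix $A>1$ and $K>0$, and let $M=P=1$. Let $T$ be sufficiently large and $1\le V\le T$. Consider the market with $q^1=0$ and
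\[
 Q=\{q\in\RR^2_+:q_1+q_2\le V\},\qquad C_0(q)=V\log(e^{q_1/V}+e^{q_2/V}).
\]
For every market maker there is an adversary satisfying T1 and T2 such that $V_T\le V$ and $\EE[\Reg_T]\ge c_{A,K}\Rcal(V)$. The constant $c_{A,K}>0$ depends only on $A$ and $K$.
\end{theorem}

\begin{proof}
Put $\Delta=\frac12\min\{A-1,1/4\}$ and fix $0<\delta\le\Delta/2$. Map $a\in[1+\Delta,1+2\Delta]$ to $x(a)=(a-1-\Delta)/\Delta$, and map all other overrounds to $0$. Given an adversary of capacity $V$, we construct trades with reward $g(a)=\delta f_t(x(a))$ and $\|s^t(a)\|_1\le|f_t(x(a))|$. By induction and the capacity condition, all nonnegative trades of at most this size stay in $Q$.

If $g(a)\ge0$, traders buy $g(a)/(a-1)$ units of both contracts, and nothing when $g(a)=0$. The reward is $g(a)$, and the size is at most $2g(a)/\Delta\le|f_t(x(a))|$.

If $g(a)<0$, traders buy $z$ units of a contract $i$ with largest obligation, breaking ties by index. With $e^{(i)}$ the $i$th basis vector, the reward is
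\[
 \varphi(a,z)=a\,[C_0(q+ze^{(i)})-C_0(q)]-z.
\]
Prices on $Q$ are at most $e/(1+e)<3/4$, and $a\le5/4$. So $\partial_z\varphi\le-1/16$ for feasible $z$. Hence $\varphi(a,z)=g(a)$ has a unique feasible solution, and it satisfies $z(a)\le16|g(a)|\le|f_t(x(a))|$. Since $0\le\partial_a\varphi\le z$, we also have
\[
 |z(a)-z(a')|\le16\big(|g(a)-g(a')|+16\delta|a-a'|\big).
\]

The function $g$ is $(\delta/\Delta)$-Lipschitz, and both kinds of trade vanish where $g$ does. So $s^t$ is $O(\delta/\Delta^2)$-Lipschitz, and T2 holds once $\delta$ is small enough in terms of $A$ and $K$.

The executed trade is a fixed function of $q^t$, $a^t$ and $f_t(x(a^t))$, so it reveals nothing beyond the bandit feedback. Any market maker therefore defines a player of the Lipschitz game with $\Reg_T=\delta R$. Apply whichever of Lemmas~\ref{lem:low1} and~\ref{lem:low2} gives the larger bound. \qed
\end{proof}

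In these markets $L$ depends only on $A$ and $K$. By Theorems~\ref{thm:main} and~\ref{thm:lower}, their minimax expected regret is $\Theta(\Rcal(V))$, uniformly in $1\le V\le T$. Taking $V=1$ gives a fixed market in the model of \cite{DR}, so the order $\log T$ in Corollary~\ref{cor:log} is optimal.

\section{Conclusion and future work}

The cost of learning an overround is set by how much the market maker trades, and the number of periods matters only through logarithms. With bounded positions the optimal regret is $\Theta(\log T)$.

Three questions remain. Our lower bounds use adaptive traders and the best overround in hindsight, so the logarithmic factors may be smaller for oblivious traders or for pseudo-regret. They also use liquidity proportional to volume, and a fixed liquidity parameter might likewise allow smaller factors when $V$ is large. Finally, we have kept the comparator of \cite{DR}. It would be interesting to find conditions under which similar bounds hold against a fixed overround that follows its own path of positions.

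\begin{thebibliography}{99}
\bibitem{ACV} J. Abernethy, Y. Chen, J. Wortman Vaughan. Efficient market making via convex optimization, and a connection to online learning. \emph{ACM TEAC}, 2013.
\bibitem{AFLV} J. Abernethy, R. Frongillo, X. Li, J. Wortman Vaughan. A general volume-parameterized market making framework. \emph{EC}, 2014.
\bibitem{ALNS} A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. \emph{COLT}, 2017.
\bibitem{AB} J.-Y. Audibert, S. Bubeck. Regret bounds and minimax policies under partial monitoring. \emph{JMLR}, 2010.
\bibitem{ACFS} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{AC} P. Auer, C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. \emph{COLT}, 2016.
\bibitem{BCC} F. Bacchiocchi, T. Cesari, R. Colomboni. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.
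\bibitem{MMWR} N. Cesa-Bianchi, T. Cesari, R. Colomboni, L. Foscari, V. Pathak. Market making without regret. \emph{COLT}, 2025.
\bibitem{CGGG} N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. \emph{COLT}, 2017.
\bibitem{DR} N. Della Penna, M. D. Reid. Bandit market makers. arXiv:1112.0076, 2011.
\bibitem{FGMZ} D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. \emph{NeurIPS}, 2020.
\bibitem{Hanson} R. Hanson. Combinatorial information market design. \emph{Information Systems Frontiers}, 2003.
\bibitem{Kleinberg} R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. \emph{NIPS}, 2004.
\bibitem{KNVM} T. Koc\'ak, G. Neu, M. Valko, R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. \emph{NIPS}, 2014.
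\bibitem{LLWZ} C.-W. Lee, H. Luo, C.-Y. Wei, M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. \emph{NeurIPS}, 2020.
\bibitem{Neu} G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. \emph{NIPS}, 2015.
\bibitem{NNFW} E. Nueve, B. Nguyen, R. Frongillo, B. Waggoner. Adaptive liquidity in prediction markets via online learning. arXiv:2605.09599, 2026.
\bibitem{PS} C. Podimata, A. Slivkins. Adaptive discretization for adversarial Lipschitz bandits. \emph{COLT}, 2021. Extended version: arXiv:2006.12367.
\bibitem{VSM} M. E. Vischi, F. E. Stradi, A. Marchesi. Optimal regret for online market making with limit order book. arXiv:2610.09691, 2026.
\bibitem{WL} C.-Y. Wei, H. Luo. More adaptive algorithms for adversarial bandits. \emph{COLT}, 2018.
\bibitem{ZL} J. Zimmert, T. Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. \emph{COLT}, 2022.
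\end{thebibliography}

\end{document}
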